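# The Price of a Large Domain: Optimizing Interactive Locally Private Protocols for Finding a Frequent Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $\epsilon$-local differential privacy (LDP), Optimized Local Hashing (OLH) has four times the variance of binary randomized response. Wang, Blocki, Li and Jha asked whether OLH can be improved, and whether this "price" of 4 has an information-theoretic explanation. We study these questions for the discovery of frequent values. We consider pure LDP with finite messages, in the limit where the domain grows while $\epsilon$ and the frequency threshold $f$ stay fixed.

We characterize the number of users needed to find one frequent value, including the leading constant, as the value of a single-user optimization problem. This covers one-round, sequentially interactive and fully interactive protocols. As $f\to0$, the price is exactly 4 for one round, and we give a closed form for sequential interaction. Full interaction is strictly better for every $\epsilon$. Its price is at most 2, tends to 2 as $\epsilon\to0$, and tends to 1 as $\epsilon\to\infty$. For $f=1$ we obtain the fully interactive optimum in closed form. For listing *all* frequent values, in contrast, the price is 4 under every form of interaction.

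## 1 Introduction

LDP protocols let an aggregator learn which values are popular without trusting it with any user's value. They need large populations, so constant factors matter. Wang, Blocki, Li and Jha [1] optimized these factors for frequency estimation. Their Optimized Unary Encoding (OUE) and OLH protocols estimate the count of a rare value with variance about $4nV_2$. Here $n$ is the number of users, and
$$V_2=\frac{e^\epsilon}{(e^\epsilon-1)^2}$$
is the per-user variance of binary randomized response.

In a domain of size $d$, a count stands out from the noise once it exceeds about $\sqrt{2\ln d}$ standard deviations. This is the significance threshold used in [1, 2]. Discovering a value of small frequency $f$ therefore takes
$$n\approx \rho\cdot\frac{2V_2\ln d}{f^2}\tag{1}$$
users, with $\rho=4$. Borrowing a word from [1], we call $\rho$ the *price*.

Later work showed that the order of (1) is optimal for small $\epsilon$ [3, 5], and that the constant 4 is optimal for the mean squared error of one-round protocols on large domains [6, 7]. These results leave open the best constant in (1).

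We show that an aggregator who can return to the same users can always halve it. Users transmit their values one block at a time, with a very weak signal, and the aggregator announces each block of the frequent value as it is decoded. A user whose value disagrees with an announcement sends noise from then on. Each user's likelihood ratio then follows a random walk, and her privacy loss is determined by the range of the walk. She continues until that range exhausts her budget.

Our contributions are as follows. All of them concern pure LDP in the limit $d\to\infty$, and prices refer to the further limit $f\to0$.

- We introduce a framework of single-user *plans*. For every $f$ and $\epsilon$, and in each of the three interaction models, the best plan determines the number of users needed to find a frequent value (Theorem 1).
- We compute the one-round and sequential prices (Theorems 2 and 3).
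- We construct two fully interactive protocols and prove a lower bound for all such protocols (Theorems 4–6). Together these give
$$2-(1-e^{-\epsilon})^2\le\rho_{\rm full}\le\min\{2,1/J\},\qquad J=\int_0^\infty\frac{\exp(-ye^{-\epsilon})}{(1+y)^2}\,dy .$$
At $\epsilon=4$ the price lies between 1.03 and 1.07, a saving of more than a factor 3.7 over OLH. The bounds meet as $\epsilon\to0$ and as $\epsilon\to\infty$. We do not have a closed form in between.
- When all users hold the same value, we show that the optimal number of users under full interaction is
$$\Big(\frac1{e^\epsilon-1-\epsilon}+\frac1{e^{-\epsilon}-1+\epsilon}+o(1)\Big)\ln d\qquad\text{(Theorem 7).}$$
- We show that the price of listing all frequent values is 4, even with full interaction (Theorem 8).

**Roadmap.** Section 2 defines the problem. Section 3 develops the framework, and Section 4 uses it to optimize protocols. Section 5 compares the results. Sections 6 and 7 give related work and conclusions.

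## 2 Background and Existing Protocols

Throughout, $\epsilon>0$ and
$$\kappa=e^\epsilon,\qquad S=\kappa-1,\qquad c=1-1/\kappa .$$
Thus $S=\kappa c$ and $1/V_2=Sc$. Constants in $O(\cdot)$ may depend on $\epsilon$.

### 2.1 Interactive LDP Protocols

User $j$ holds a value $v^j\in[d]$. A protocol uses public coins and runs for a bounded number of steps. At each step, the coins and the earlier messages select a user and a randomizer with finite range. That user applies the randomizer to her value and publishes the result.

Given the coins, a transcript $\tau$ has probability $\prod_jL_j(v^j)$. Here $L_j(v)$ is the product of the probabilities of user $j$'s messages in $\tau$ when she holds $v$.

**Definition 1 (LDP).** A protocol is $\epsilon$-LDP if $\max_vL_j(v)\le\kappa\min_vL_j(v)$ for every $j$, every setting of the coins, and every possible transcript.

This is the usual requirement that the whole transcript be differentially private [8]. Summing over continuations gives the same inequality for prefixes.

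A general protocol is *fully interactive*. It is *sequential* if each user speaks at most once. It is *one-round* if, in addition, the choices of users and randomizers depend only on the coins.

**Problem Definition.** Fix $f\in(0,1]$. The frequency of a value is the fraction of users who hold it.

- **Find:** given that some value has frequency at least $f$, output a value of frequency at least $f/2$.
- **List:** output at most $2/f$ values, including every value of frequency at least $f$.

**Definition 2 (Capacity and price).** The *capacity* $C(f)$ of a task is the supremum of the rates $R$ for which $\epsilon$-LDP protocols with $d=\lceil e^{Rn}\rceil$ have worst-case failure probability tending to 0 as $n\to\infty$. The *price* is
$$\rho=\lim_{f\to0}\frac{f^2}{2V_2\,C(f)}.$$

Thus the task needs about $\ln d/C(f)$ users, in agreement with (1). The subscripts one, seq and full denote the model. Unless stated otherwise, the task is Find.

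### 2.2 OUE and OLH

In OUE [1], a user sends $d$ independent bits. The bit at her value is 1 with probability $1/2$, and every other bit is 1 with probability $1/(\kappa+1)$. OLH obtains the same two probabilities with a short message by hashing into $\kappa+1$ buckets, when that number is an integer. Binary Local Hashing (BLH) uses two buckets.

## 3 A Framework for Interactive Protocols

We summarize a user's messages by three likelihood ratios, each relative to a user whose value is irrelevant. The ratio $x$ belongs to the value being sought, and the ratios of all values lie in $[m,M]$. The possible *states* form the convex set
$$Z=\{(m,x,M):\ m\le x\le M,\ \ m\le1\le M\le\kappa m\}.$$
All coordinates lie in $[1/\kappa,\kappa]$.

**Definition 3 (Plans).** A *move* replaces a state $(m,x,M)$ by a random state $(m',x',M')\in Z$ with finitely many outcomes and $\mathbb Ex'=x$. Each move is designated as one of two kinds.

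- A *neutral* move must satisfy $\mathbb Em'\le m$ and $\mathbb EM'\ge M$. A deterministic neutral move is called a *widening*.
- An *informative* move must keep $m$ and $M$ fixed.

A *plan* is a finite tree of moves that starts at $(1,1,1)$. For a convex function $\varphi$, an informative move gains $\mathbb E\varphi(x')-\varphi(x)$ and a neutral move gains nothing. The gain of a plan is its expected total gain.

Let $W_{\rm full}(\varphi)$ be the supremum of the gain over all plans. Define $W_{\rm seq}$ by allowing only one neutral move followed by one informative move. Define $W_{\rm one}$ by also requiring the neutral move to be a widening.

In each model, Jensen's inequality gives, for any constant $a>0$,
$$\varphi''\le a\tilde\varphi''\text{ on }[1/\kappa,\kappa]\quad\Longrightarrow\quad W(\varphi)\le aW(\tilde\varphi).\tag{2}$$

Put $u(x)=1-f+fx$ and $\varphi_f(x)=u(x)\ln u(x)$.

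**Theorem 1.** For every $\epsilon>0$ and $f\in(0,1]$, and in each of the three models, $C(f)=W(\varphi_f)$.

The next two subsections prove the two inequalities.

### 3.1 From Plans to Protocols

Fix a plan with gain $G>0$, and fix $\eta\in(0,1)$. Pad the plan with trivial moves so that all leaves have depth $T$. Let $I_t$ be the expected gain of the $t$-th move, so that $G=\sum_tI_t$.

**Setup.** Choose $H:[d]\to[n^3]$ from a universal hash family. A random set of $\lceil n^{2/3}\rceil$ users report $H(v)$ using OUE and then leave. The aggregator announces the bucket $B$ with the largest estimate.

**Encoding.** Write each value as $T$ blocks, where block $t$ has $b_t=\lfloor(1-\eta)nI_t/\ln2\rfloor$ bits. For large $n$, this accommodates any rate below $(1-\eta)G$. The aggregator announces a guess for block $t$ after round $t$.

A value $v$ is *outside* if $H(v)\ne B$. Otherwise it is *active* if it agrees with all announced blocks, and *retired* if it does not.

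Each remaining user has a public position in the plan, initially the root. Let $(m,x,M)$ be her state. Let $\ell(v)$ be the probability of her messages so far under $v$, divided by their probability under the rule for outside values. We maintain the invariant
$$\ell(v)=1\ \text{(outside)},\qquad \ell(v)=x\ \text{(active)},\qquad \ell(v)\in[m,M]\ \text{(retired)}.\tag{3}$$

**Perturbing.** Suppose the user's move in round $t$ has outcomes $(m_k,x_k,M_k)$ with probabilities $p_k$.

*Neutral move.* She sends $k$ with probability $p_k\ell_k/\ell(v)$ and goes to child $k$. Here $\ell_k=1$ if $v$ is outside, and $\ell_k=x_k$ if $v$ is active. If $v$ is retired, write $\ell(v)=(1-\gamma)\mathbb Em'+\gamma\,\mathbb EM'$ with $\gamma\in[0,1]$, and set $\ell_k=(1-\gamma)m_k+\gamma M_k$. In every case the probabilities sum to 1, and the new ratio is $\ell_k$.

*Informative move.* She sends a vector $Y$ indexed by the $2^{b_t}$ possible blocks. Its entries are independent with law $(p_k)$, with one exception: if $v$ is active, the entry at her own block has law $(p_kx_k/x)$. When the aggregator announces $\hat w$, she goes to child $Y[\hat w]$.

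**Aggregation.** The aggregator announces a block $w$ that maximizes
$$\mathrm{score}(w)=\sum_j\ln\frac{u\big(x^j_{Y^j[w]}\big)}{u(x^j)},$$
where the sum is over the users making informative moves. The output is the concatenation of the announcements.

**Privacy.** Neutral moves preserve (3). After an informative move, a previously active value with block $w$ has ratio $x_{Y[w]}\in[m,M]$, and all other ratios are unchanged. Hence (3) holds whatever is announced. All ratios lie in $[m,M]$ and $M\le\kappa m$, so the protocol is $\epsilon$-LDP.

**Accuracy.** With probability at least $1-1/n$, the hash $H$ is injective on the values held. By Hoeffding's inequality and a union bound, all $n^3$ bucket frequencies are estimated to within $o(1)$ with probability $1-o(1)$. On these events, $B$ contains exactly one held value $\theta$, and at least a fraction $f-o(1)$ of the remaining users hold it. All other users hold outside values.

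Consider the run in which the true blocks of $\theta$ are announced. It agrees with the real run until the first decoding error, and its users evolve independently. A non-holder of $\theta$ follows the law of the plan. A holder reaches a node with state $(m,x,M)$ with $x$ times its probability in the plan.

Fix $t$ with $I_t>0$; the other blocks are empty. Let $\mu_1$ and $\mu_0$ be the expected contributions of a holder and a non-holder to the score of the true block. With expectations taken in the plan,
$$f\mu_1+(1-f)\mu_0=\mathbb E\Big[u(x')\ln\frac{u(x')}{u(x)};\ \text{move $t$ is informative}\Big]=I_t .$$
Jensen's inequality gives $\mu_0\le0$, and so $\mu_1>\mu_0$. The contributions are bounded. The true block therefore scores more than $(1-\eta/2)nI_t$ with probability $1-o(1)$.

For a wrong block $w$, given the past, the entries $Y^j[w]$ are independent and follow the plan's probabilities. Thus $\mathbb Ee^{\mathrm{score}(w)}=1$. By Markov's inequality, the probability that some wrong block reaches $(1-\eta/2)nI_t$ is at most
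$$2^{b_t}e^{-(1-\eta/2)nI_t}\le e^{-\eta nI_t/2}.$$
A union bound over the $T$ rounds, followed by $\eta\to0$, proves $C_{\rm full}(f)\ge W_{\rm full}(\varphi_f)$.

**The restricted models.** In a sequential plan $I_1=0$, so nothing is announced after the first move. Each user can send her two messages together, and the protocol is sequential.

For a one-round plan, omit the setup and declare every value active. Each value is now a single block. Values held by nobody obey the bound for wrong blocks. A held value of frequency $f_v$ has score $n(f_v\mu_1+(1-f_v)\mu_0+o(1))$, and by Hoeffding's inequality this holds simultaneously for the at most $n$ such values. So, with probability $1-o(1)$, every value of frequency at least $f$ outranks every value of frequency below $f/2$. The top value solves Find, and the top $\lfloor2/f\rfloor$ values solve List.

**Cost.** There are at most $T+1$ rounds, independently of $n$ and $d$. Each block is decoded by exhaustive search, and we make no claim of computational efficiency.

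### 3.2 From Protocols to Plans

Draw $\theta$ uniformly from $[d]$. Independently, give each user the value $\theta$ with probability $f$, and a fresh uniform value otherwise.

**Lemma 1.** In each model, every $\epsilon$-LDP protocol satisfies $I(\theta;\tau)\le nW(\varphi_f)$ for every setting of the coins.

*Proof.* We construct one plan for each user, such that the gains add up to $I(\theta;\tau)$.

For a transcript or prefix, let $\bar L_j$ be the average of $L_j(v)$ over $v\in[d]$, and let $\ell_j(v)=L_j(v)/\bar L_j$. Let $P_0(\tau)=\prod_j\bar L_j$, the law of the transcript when all values are independent and uniform. The true joint law is
$$P(\theta,\tau)=\frac1dP_0(\tau)\prod_ju(\ell_j(\theta)).\tag{4}$$
Let $P^j$ be the joint law when user $j$ always holds a fresh uniform value. It is given by (4) with the factor $u(\ell_j(\theta))$ removed.

Append a last step in which nobody speaks and $\theta$ is revealed. Let $\tau_t$ be the history after $t$ steps. Evaluating $\ell_j$ at that time, define
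$$m_t=\min_v\ell_j(v),\qquad x_t=\mathbb E_{P^j}[\ell_j(\theta)\mid\tau_t],\qquad M_t=\max_v\ell_j(v).$$
This state starts at $(1,1,1)$. It lies in $Z$ because the protocol is $\epsilon$-LDP and $\ell_j$ has average 1. Under $P^j$ it follows a plan:

- If $j$ speaks, her message $y$ has law $P_0(y\mid\tau_{t-1})$, independently of $\theta$. The posterior of $\theta$ is unchanged, and each $\ell_j(v)$ is preserved in conditional expectation. So $x$ is preserved in expectation, the minimum cannot rise in expectation, and the maximum cannot fall. This is a neutral move.
- If $j$ is silent, the function $\ell_j$ is unchanged and $x$ is preserved in expectation. This is an informative move.

By (4), $\Lambda_t:=u(x_t)$ equals $P(\tau_t)/P^j(\tau_t)$. A move at a silent step gains $\mathbb E_{P^j}[\Lambda_t\ln(\Lambda_t/\Lambda_{t-1})\mid\tau_{t-1}]$. Changing measure to $P$ and telescoping, the gain of the plan is
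$$G_j=\mathbb E_P\sum_{t:\ j\text{ silent}}\ln\frac{\Lambda_t}{\Lambda_{t-1}}=\mathbb E_P\Big[\ln u(\ell_j(\theta))-\sum_{t:\ j\text{ speaks}}\ln\frac{\Lambda_t}{\Lambda_{t-1}}\Big].$$
When $j$ speaks, $\Lambda_t/\Lambda_{t-1}=P(y\mid\tau_{t-1})/P_0(y\mid\tau_{t-1})$. Every message has exactly one speaker, so
$$\sum_jG_j=\mathbb E_P\Big[\ln\frac{P(\tau\mid\theta)}{P_0(\tau)}-\ln\frac{P(\tau)}{P_0(\tau)}\Big]=I(\theta;\tau).$$
This proves the fully interactive case.

In a sequential protocol, the state stays at $(1,1,1)$ until $j$ speaks. The informative moves after that can be merged into one. Hence $G_j$ is an average of gains of sequential plans.

In a one-round protocol, the messages $y^j$ are independent given $\theta$, so $I(\theta;\tau)\le\sum_jI(\theta;y^j)$. Apply the identity above to user $j$ alone. Every outcome of her neutral move has $x=1$, so $I(\theta;y^j)$ is an average of gains of one-round plans. ∎

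To finish the proof of Theorem 1, suppose that a rate $R>0$ is achievable. Use the distribution above with $f'=\min\{1,f+\delta\}$ in place of $f$. With probability $1-o(1)$, $\theta$ has frequency at least $f$ and no other value is held twice. The protocol must then output $\theta$ with probability $1-o(1)$.

Fano's inequality and Lemma 1 give $R\le W(\varphi_{f'})$. As $\delta\to0$, the ratio $\varphi_{f'}''/\varphi_f''$ tends to 1 uniformly on $[1/\kappa,\kappa]$. So (2) gives $R\le W(\varphi_f)$. ∎

## 4 Optimizing Interactive Protocols

We have $\varphi_f''=f^2/u(x)$. By Theorem 1 and (2),
$$\frac{f^2\,W(x^2)}{2(1+fS)}\le C(f)\le\frac{f^2\,W(x^2)}{2(1-fc)},\qquad\text{and hence}\qquad\rho=\frac{Sc}{W(x^2)}.\tag{5}$$
For $\varphi=x^2$, an informative move gains $\mathrm{Var}(x')$. This is at most $(M-x)(x-m)$, with equality when $x'\in\{m,M\}$.

### 4.1 One Round

**Theorem 2.** $\rho_{\rm one}=4$.

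*Proof.* The gain is at most
$$(M-1)(1-m)\le(\kappa m-1)(1-m)\le Sc/4.\tag{6}$$
Equality holds at $m=(\kappa+1)/(2\kappa)$ and $M=(\kappa+1)/2$. ∎

This plan moves to $M$ with probability $1/(\kappa+1)$, and a holder does so with probability $1/2$. The resulting protocol is exactly OUE.

### 4.2 Sequential Interaction

**Theorem 3.**
$$\rho_{\rm seq}=\frac{16\kappa}{(\kappa+1)^2}\quad\text{if }\kappa\le3,\qquad\qquad\rho_{\rm seq}=\frac{\sqrt{\kappa+1}+1}{\sqrt{\kappa+1}-1}\quad\text{if }\kappa\ge3.$$

*Proof.* We must maximize $\mathbb E(M-x)(x-m)$ over random states with $\mathbb Ex=1$. For any $\lambda$, this is at most the maximum over $Z$ of
$$(M-x)(x-m)-\lambda(x-1).$$
We may take $M=\kappa m$. With $x/m$ fixed, the expression is then convex in $m$, so we may take $m\in\{1,1/\kappa\}$. The two cases give
$$\max_{0\le\xi\le S}\xi(S-\lambda-\xi)\quad(x=1+\xi),\qquad\qquad\max_{0\le\xi\le c}\xi(c+\lambda-\xi)\quad(x=1-\xi).$$

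If $\kappa\le3$, take $\lambda=(S-c)/2$. Both maxima equal $(S+c)^2/16$, attained at $\xi=(S+c)/4\le c$.

If $\kappa\ge3$, take $\lambda=c(\sqrt{\kappa+1}-1)^2$, which lies in $[c,S)$. The maxima are $(S-\lambda)^2/4$ and $\lambda c$, and these are equal.

In both cases the two maximizers lie on opposite sides of $x=1$. Their mixture with mean 1 attains the bound. Substituting in (5) completes the proof. ∎

### 4.3 The Two-Sided Walk

Fix a small $h>0$. The *two-sided walk* repeats the following steps.

1. Widen $[m,M]$ just enough to contain $x\pm h$. If this would leave $Z$, stop instead.
2. Make the informative move to $x\pm h$, with probability $1/2$ each.

Each round can be implemented by BLH with a small bias. The user receives a fresh public random function $F_0$ from blocks to $\{\pm1\}$. If her value is active with block $w$, she sends $y\in\{\pm1\}$ with probability $(1+yF_0(w)h/x)/2$. Otherwise she sends a uniform sign. The vector $Y[w']=yF_0(w')$ has the law and the likelihood ratios required in Section 3.1.

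**Lemma 2.** Let $F(m,x,M)$ be twice continuously differentiable on $(0,\infty)^3$, and suppose that:

1. $F+\varphi(x)$ is affine in $x$;
2. $\partial_mF=0$ when $x=m$, and $\partial_MF=0$ when $x=M$;
3. $F=0$ when $M=\kappa m$ and $x\in\{m,M\}$.

Then $W_{\rm full}(\varphi)\ge F(1,1,1)$.

*Proof.* Run the two-sided walk. By condition 1, each informative move gains exactly the expected decrease in $F$.

All coordinates lie on the grid $1+h\mathbb Z$, so an endpoint moves only when $x$ equals it. By condition 2, such a widening changes $F$ by $O(h^2)$. There are at most $\kappa/h$ of them.

When the walk stops, $x\in\{m,M\}$ and $\kappa m-M=O(h)$. Condition 3 then gives $F=O(h)$. The total gain is therefore $F(1,1,1)+O(h)$.

The walk is confined to a bounded interval, so it stops almost surely. Its truncations are finite plans whose gains converge to this total. Let $h\to0$. ∎

**Theorem 4.** For every $\epsilon>0$, $\rho_{\rm full}\le2$.

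*Proof.* Apply Lemma 2 with $\varphi=x^2$ and
$$F=\frac{S^2x^2-(M-x)^2-\kappa^2(x-m)^2}{2\kappa}.$$
The coefficient of $x^2$ is $(S^2-1-\kappa^2)/(2\kappa)=-1$, which gives condition 1. Conditions 2 and 3 follow by substitution. Finally, $F(1,1,1)=Sc/2$. ∎

### 4.4 The One-Sided Walk

For large $\epsilon$ it is better to keep $m=1$, so that $x$ can climb all the way to $\kappa$. The next plan lifts $x$ off this floor by occasionally dismissing the user.

**Theorem 5.** For every $\epsilon>0$, $\rho_{\rm full}\le1/J$, where $J=\int_0^\infty e^{-y/\kappa}(1+y)^{-2}\,dy$.

*Proof.* Fix $s_0\in(0,S)$, and choose $h\le s_0^2/c$ such that $(S-s_0)/h$ is an integer. First widen to $(1,1,1+s_0)$. Then, while $M=1+s$ with $s<S$, repeat the following steps.

1. If $x=M$, widen $M$ by $h$. If $x=1$, move to $(1,\,1+ch/s,\,1+s+h)$ with probability $s/(s+h)$; with the remaining probability, move to the exit state $(1/\kappa,1/\kappa,1)$ and stop.
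2. Make the informative move to the two endpoints $m$ and $M$.

The random move in step 1 has $\mathbb Ex'=1$, $\mathbb EM'=1+s$ and $\mathbb Em'\le1$, so it is a valid neutral move. Its outcomes lie in $Z$ because $ch/s\le s$.

To compute the gain, define
$$\psi(s)=c\,e^{1/\kappa-c/s},\qquad A(s)=\int_s^S\psi,\qquad a(s)=\frac{A(s)+s\psi(s)}c .$$
Using $\psi'=c\psi/s^2$ and $\psi(S)=c$, we get
$$sa'+A'=0,\qquad ca-A+sA'=0,\qquad A(S)=0,\qquad a(S)=S.\tag{7}$$
Let $F(1,1+\xi,1+s)=-\xi^2+a(s)\xi+A(s)$, and let $F=0$ at the exit state. Step 2 gains exactly the expected decrease in $F$.

By (7), the widening in step 1 changes $F$ by $h(sa'+A')+O(h^2)=O(h^2)$. The random move changes it in expectation by
$$\frac s{s+h}\Big[-\frac{c^2h^2}{s^2}+a(s+h)\frac{ch}s+A(s+h)\Big]-A(s)=\frac hs(ca-A+sA')+O(h^2)=O(h^2).$$
The constants here may depend on $s_0$.

There are at most $S/h$ repetitions, and by (7) $F$ vanishes at every final state. The gain is thus $A(s_0)+O(h)$. Let $h\to0$ and then $s_0\to0$. The substitution $s=S/(1+y)$ gives
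$$W_{\rm full}(x^2)\ge\int_0^S\psi=ScJ.\qquad∎$$

### 4.5 Limits of Full Interaction

**Lemma 3.** Let $U:Z\to[0,\infty)$ be concave, nondecreasing in $m$ and nonincreasing in $M$. If $U+\varphi(x)$ is concave in $x$, then $W_{\rm full}(\varphi)\le U(1,1,1)$.

*Proof.* For a neutral move,
$$\mathbb EU(m',x',M')\le U(\mathbb Em',x,\mathbb EM')\le U(m,x,M).$$
For an informative move, the gain is at most the expected decrease in $U$, by Jensen's inequality. Sum over the plan and use $U\ge0$. ∎

**Theorem 6.** For every $\epsilon>0$, $\rho_{\rm full}\ge2-(1-e^{-\epsilon})^2$.

*Proof.* Let $\lambda=1/(\kappa+2-1/\kappa)$, which lies in $(0,1)$, and let
$$U=\lambda S^2+\lambda c(\kappa^2-1)(x-1)-\lambda(M-x)^2-(1-\lambda)(x-m)^2 .$$
This function is concave and has the required monotonicity on $Z$. Also, $U+x^2$ is affine in $x$.

It remains to check nonnegativity at the five vertices of $Z$. At $(1,1,\kappa)$, $(1,\kappa,\kappa)$ and $(1/\kappa,1/\kappa,1)$, substitution gives $U=0$. At the other two,
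$$U(1/\kappa,1,1)=\lambda c^2S^2(\kappa+1)/\kappa,\qquad U(1,1,1)=\lambda S^2.$$
Lemma 3 and (5) give $\rho_{\rm full}\ge1/(\kappa\lambda)=2-c^2$. ∎

When all users hold the same value, the two-sided walk is optimal for every $\epsilon$ as $h\to0$.

**Theorem 7.** Let $\alpha=e^\epsilon-1-\epsilon$, $\beta=e^{-\epsilon}-1+\epsilon$ and $r=\epsilon/(e^\epsilon-1)$. Then
$$C_{\rm full}(1)=\frac{\alpha\beta}{\alpha+\beta},\qquad C_{\rm seq}(1)=C_{\rm one}(1)=r-1-\ln r .$$

*Proof.* Here $\varphi_1=x\ln x$. The function $D(x,y)=x\ln(x/y)-x+y$ is jointly convex. Set
$$F=\frac{\alpha\beta x-\beta D(x,M)-\alpha D(x,m)}{\alpha+\beta}.$$
Then $F$ is concave, and $F+x\ln x$ is affine in $x$. Since $\partial_yD=1-x/y$, condition 2 of Lemma 2 and the monotonicity in Lemma 3 both hold.

We have $D(m,\kappa m)=\alpha m$ and $D(M,M/\kappa)=\beta M$, which gives condition 3. Monotonicity and concavity now give $F(m,x,M)\ge F(m,x,\kappa m)\ge0$ on $Z$. Both lemmas apply, so $W_{\rm full}(\varphi_1)=F(1,1,1)=\alpha\beta/(\alpha+\beta)$.

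An informative move from $(m,x,M)$ gains $x$ times as much as the rescaled move from $(m/x,1,M/x)\in Z$. Since $\mathbb Ex=1$, it follows that $W_{\rm seq}(\varphi_1)=W_{\rm one}(\varphi_1)$.

For a given $m$, the best one-round plan moves to $\{m,\kappa m\}$ and gains $\ln m+\kappa r(1-m)$. This is largest at $m=1/(\kappa r)\in[1/\kappa,1]$. Using $\kappa r=r+\epsilon$ gives the stated value. ∎

### 4.6 Listing All Frequent Values

The interactive protocols above spend each user's budget on a single value. When many values are frequent at once, the advantage disappears.

**Theorem 8.** For every $\epsilon>0$, the price of List is 4 in all three models.

*Proof.* Section 3.1 and Theorem 2 show that OUE attains price 4.

For the converse, let $f<1/2$ and $K=\lceil1/f\rceil-1$. Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $[d]$. Give each user $\theta_k$ for an independent uniform index $k$. Since $1/K>f$, all $K$ values have frequency at least $f$ with probability $1-o(1)$.

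We condition on the public coins throughout. Independence and Fano's inequality for lists of bounded size give, for each $k$,
$$I(\theta_k;\tau\mid\theta_{-k})\ge I(\theta_k;\tau)\ge(1-o(1))\ln d .$$
The left side is at most the expected KL divergence from any law of $\tau$ that depends only on $\theta_{-k}$. Use the law in which users draw from the other $K-1$ indices. With $r_{jk}=KL_j(\theta_k)/\sum_iL_j(\theta_i)$, this gives
$$I(\theta_k;\tau\mid\theta_{-k})\le\mathbb E\sum_j-\ln\Big(1-\frac{r_{jk}-1}{K-1}\Big).$$

For each $j$ and each transcript, the numbers $r_{j1},\dots,r_{jK}$ have mean 1 and lie within a factor $\kappa$ of one another. By (6), their variance is at most $Sc/4$.

Average over $k$ and expand the logarithm. The linear terms cancel, leaving
$$(1-o(1))\ln d\le n\Big(\frac{Sc}{8K^2}+O(K^{-3})\Big).$$
Since $Kf\to1$ as $f\to0$, the price is at least 4. ∎

## 5 Which Protocol to Use

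**Corollary 1.** For Find, $\rho_{\rm full}<\rho_{\rm seq}<\rho_{\rm one}=4$ for every $\epsilon>0$. The price $\rho_{\rm full}$ tends to 2 as $\epsilon\to0$ and to 1 as $\epsilon\to\infty$. As $\epsilon\to0$, $C_{\rm full}(f)/C_{\rm seq}(f)\to2$ uniformly in $f\in(0,1]$.

*Proof.* Theorem 3 gives $\rho_{\rm seq}<4$. If $\kappa<8$, it also gives $\rho_{\rm seq}>2\ge\rho_{\rm full}$. If $\kappa\ge8$, then
$$1-J\le\int_0^\infty\frac{\min\{1,y/\kappa\}}{(1+y)^2}\,dy=\frac{\ln(1+\kappa)}\kappa<\frac{2(\sqrt{1+\kappa}-1)}\kappa=1-\frac1{\rho_{\rm seq}},$$
so Theorem 5 gives the strict inequality. The same bound shows that $J\to1$ as $\epsilon\to\infty$. The limits follow from Theorems 3–6 and (5). ∎

Table 1 evaluates the formulas.

| $\epsilon$ | $\rho_{\rm one}$ (OUE) | $\rho_{\rm seq}$ | $\rho_{\rm full}$ | $C_{\rm seq}(1)$ | $C_{\rm full}(1)$ |
|---|---|---|---|---|---|
| 0.5 | 4 | 3.76 | [1.84, 2.00] | 0.031 | 0.062 |
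| 1 | 4 | 3.15 | [1.60, 1.68] | 0.123 | 0.243 |
| 2 | 4 | 2.05 | [1.25, 1.32] | 0.474 | 0.902 |
| 4 | 4 | 1.31 | [1.03, 1.07] | 1.670 | 2.845 |

*Table 1: Prices of Find, and capacities at $f=1$ in nats per user.*

**Guideline.** For small $f$ and very large domains, the results suggest the following choices.

- If only one round is available, or all frequent values must be listed in the worst case, use OUE or OLH.
- If one frequent value suffices and each user can be contacted once, use the plan of Theorem 3.
- If one frequent value suffices and users can be contacted repeatedly, use the two-sided walk when $J<1/2$ (roughly $\epsilon<0.5$), and the one-sided walk otherwise.

**Discussion.** The factor 4 comes from (6), which bounds the variance of numbers that have mean 1 and lie within a ratio $e^\epsilon$. For List, this bound applies to the likelihoods of the frequent values in every transcript, so interaction cannot avoid it. For Find, only one likelihood matters, and the two-sided walk builds the privacy interval around that likelihood as it moves. For small $\epsilon$ this removes a factor of 2, and Theorem 6 shows that the other factor of 2 must be paid.

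## 6 Related Work

OUE, OLH and the factor 4 are due to Wang et al. [1], who build on RAPPOR [2] and on Bassily and Smith [3]. Ye and Barg [6] and Pan [7] prove sharp bounds on the mean squared error of one-round estimation. Theorems 2 and 8 are counterparts of these bounds for discovery. The one-round value in Theorem 7 is the large-domain limit of the known maximum mutual information of an LDP channel [10, 11], and is included for comparison.

Heavy hitter protocols with optimal or nearly optimal order of error appear in [3, 4, 5]. Isolating a value by hashing follows [3], and extending a known prefix follows [4, 12]. These works do not determine the optimal leading constant.

Joseph, Mao, Neel and Roth [8] first separated full from sequential interaction, and Joseph, Mao and Roth [9] made the gap exponential. Their problems are built on pointer chasing. Their protocols already use the idea that a user to whom a question does not apply can answer with noise. We are not aware of an earlier separation for heavy hitters, or of an earlier exact capacity for finding them under full interaction.

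Our stopping rule is an instance of Pan's Bayesian privacy filter [13], which accepts queries while the realized likelihood ratios stay within budget. What we add is the choice of queries, the resulting rates, and the converse.

Characterizing interactive information by concavity conditions goes back to Ma and Ishwar [14] and to Braverman, Garg, Pankratov and Weinstein [15]. Lemma 3 follows Burkholder's method [16]. The functions in Lemma 2 are related to Azéma–Yor martingales [17].

## 7 Conclusion

For the discovery of frequent values in very large domains, the constant achieved by OUE and OLH is optimal, as $f\to0$, for one-round protocols and for listing all frequent values. For finding one value, full interaction reduces the number of users by a factor between 2 and 4. Theorem 1 characterizes the exact factor, and Theorems 4–6 bound it closely. A closed form for $\rho_{\rm full}$ remains open, as does the performance of the walks at practical domain sizes.
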